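# Maxmin Portfolios and Dispersion Measures with Coupon Bonds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balbás and Ibáñez proved that, among pure discount bonds, the maxmin portfolio is the matching duration portfolio with the smallest dispersion M² or Ñ. They asserted the converse on the evidence of examples. We study the question for long positions in bonds with arbitrary finite cash flows. Outside a finite set of planning periods, the portfolios minimizing Ñ are all maxmin for infinitely many shock sizes if and only if each of them pays on just two dates. The strategies then agree below an explicit threshold and disagree above it. The same holds for M² if bonds sharing their first and last payment dates have level, equally spaced coupons. For every planning period, we classify the matching duration portfolios that are maxmin among their own bonds for both kinds of shocks and all sizes. The classification yields a market of two ordinary coupon bonds in which the asserted converse fails. We also give a finite test for a portfolio that pays before and after the planning period to be maxmin for all convex dispersion measures at once.

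## I. Introduction

An investor who cannot immunize a bond portfolio has two classical options. One is to maximize the amount guaranteed at the end of the planning period, which gives the maxmin portfolio of Bierwag and Khang (1979). The other is to match duration and minimize a dispersion measure. The usual measures are the M² of Fong and Vasicek (1984) and the Ñ of Balbás and Ibáñez (1998). Each comes from a family of shocks, called here FV and BI shocks, whose size is a parameter λ. The second option is a linear program and needs no estimate of λ, so it matters when it also solves the first problem.

Balbás and Ibáñez (1995; see also 2002) established the existence of maxmin portfolios and described them as saddle points. Their Proposition 4.1 then shows that, for pure discount bonds, the two maxmin problems and the two dispersion problems have the same solution. They state that this happens only for such bonds, and support the statement with numerical examples.

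Later work has widened the model. Balbás, Ibáñez and López (2002) associate sets of shocks with general dispersion measures. Luxenberg, Schiele and Boyd (2024) compute robust long portfolios for compact convex sets of yield curves, and show that linearization is conservative. De Vries and Toda (2026) allow general liabilities and constraints, and prove that minimizing sensitivity solves the maxmin problem to first order in the size of the shock. These results give algorithms, bounds and approximations. To our knowledge, the coupon bond markets in which the two options agree exactly have not been determined.

Our main result, Theorem 4.1, is a necessary and sufficient condition for agreement at infinitely many values of λ. It holds for all but finitely many planning periods. For Ñ the finite cash flows are arbitrary. For M² we need a hypothesis on bonds with the same first and last dates, which ordinary coupon bonds satisfy. Proposition 4.2 gives the range of λ on which the strategies agree, and contains the pure discount result as a special case. Theorem 4.3 covers every planning period when FV and BI shocks are considered together. Examples show that neither restriction in Theorem 4.1 can be deleted.

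Section II presents the model and Section III the saddle point conditions. Section IV compares the strategies, Section V gives examples, and Section VI concludes. The longer proofs are in the Appendix.

## II. Maxmin Portfolios and Dispersion Measures

There are $n$ default free and option free bonds, each with finitely many positive payments in $(0,T]$. Let $S$ be the set of all payment dates and $N=|S|$. Let $\mu_i(t)$ be the present value of the payment of bond $i$ at $t$, divided by the price of the bond. Thus $\mu_i$ is a probability distribution on $S$, and we take the $\mu_i$ to be distinct. We write $\langle\mu,x\rangle=\sum_t\mu(t)x(t)$, and $\delta_u$ for the unit mass at $u$. The duration of bond $i$ is $D_i=\langle\mu_i,t\rangle$.

A bond has *level coupons* if all its payments before the last are equal and the last is larger. This includes pure discount bonds.

A portfolio is a vector $q$ of nonnegative weights adding to one, and $Q$ is the set of portfolios. We say that $q$ *holds* bond $i$ if $q_i>0$. Its *payment dates* are the support of $\mu_q=\sum_i q_i\mu_i$. The planning period is $m\in(0,T)$, and

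$$Q^*=\{q\in Q:\langle\mu_q,t\rangle=m\}.$$

After a shock $k$ on the forward rates, the value of $q$ at $m$, as a fraction of the promised amount, is

$$V(q,k)=\sum_t\mu_q(t)\exp\int_t^m k(s)\,ds .$$

A *dispersion function* is a convex Lipschitz function $\phi\ge0$ on $[0,T]$ with $\phi(m)=0$. Following the idea of Balbás, Ibáñez and López (2002), we associate with it the shocks for which some $\theta\in\mathbb R$ satisfies

$$\int_t^m k(s)\,ds\ \ge\ \theta(t-m)-\phi(t)\quad\text{for all }t. \tag{1}$$

Equality holds for $k=\phi'-\theta$, so the guaranteed amount is

$$\overline V(q)=\inf_{\theta\in\mathbb R}\big\langle\mu_q,\ e^{\theta(t-m)-\phi(t)}\big\rangle . \tag{2}$$

A portfolio is *maxmin in* $Q'\subset Q$ if it maximizes (2) over $Q'$.

The BI shocks are those with $|k(s_1)-k(s_2)|\le2\lambda$, and the FV shocks are the continuously differentiable ones with $k'\le2\lambda$. Our $\lambda$ is half of the usual parameter. These families satisfy (1) with

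$$\phi(t)=\lambda|t-m|^p,\qquad p=1\ \text{(BI)},\quad p=2\ \text{(FV)}.$$

They contain the shocks $\phi'-\theta$, so their guaranteed amounts are also given by (2). We shall compare two sets:

- $X_p(\lambda)$, the portfolios that are maxmin in $Q$ for $\phi=\lambda|t-m|^p$;
- $Y_p$, the portfolios that minimize $\langle\mu_q,|t-m|^p\rangle$ over $Q^*$. This measure is Ñ for $p=1$ and M² for $p=2$.

## III. Saddle Point Conditions

Call $q$ *two-sided* if it pays both before and after $m$. Every $q\in Q^*$ with $\mu_q\ne\delta_m$ is two-sided. A function $x$ on $S$ is *balanced* for $q$ if

$$\langle\mu_q,(t-m)x\rangle=0. \tag{3}$$

For two-sided $q$, the function of $\theta$ in (2) is strictly convex and tends to infinity at both ends. Its minimizer is the only $\theta$ for which $x=e^{\theta(t-m)-\phi}$ is balanced. We call this $x$ the *worst factor* of $q$.

The following lemma is the saddle point condition of Balbás and Ibáñez (1995, Theorem 3.2) in the form we need.

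**Lemma 3.1.** Let $Q'\subset Q$ be convex, and let $q\in Q'$ be two-sided with worst factor $x$. Then $q$ is maxmin in $Q'$ if and only if

$$\langle\mu_{q'},x\rangle\le\langle\mu_q,x\rangle\quad\text{for all }q'\in Q'. \tag{4}$$

**Proof.** If (4) holds, then $\overline V(q')\le\langle\mu_{q'},x\rangle\le\overline V(q)$. Conversely, by the implicit function theorem, the minimizing $\theta$ for $(1-\varepsilon)q+\varepsilon q'$ is differentiable at $\varepsilon=0$. By (3), the guaranteed amount has derivative $\langle\mu_{q'}-\mu_q,x\rangle$ there. This cannot be positive if $q$ is maxmin. □

This condition concerns one set of shocks. We now give one that covers all dispersion functions together.

Let $a$ be the last payment date of $q$ strictly before $m$, and $b$ the first strictly after $m$. For $u\le a$ and $v\ge b$ in $S$, let $e_{uv}$ be the only balanced function of the form $e^{\theta(t-m)}\mathbf 1_{[u,v]}(t)$.

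**Theorem 3.2.** Let $Q'\subset Q$ be convex and let $q\in Q'$ be two-sided. Then $q$ is maxmin in $Q'$ for every dispersion function if and only if every $q'\in Q'$ satisfies

$$\mu_{q'}(s)\le\mu_q(s)\quad\text{for all }s\in S\cap(a,b), \tag{5}$$

$$\langle\mu_{q'},e_{uv}\rangle\le\langle\mu_q,e_{uv}\rangle\quad\text{for all }u\le a,\ v\ge b\text{ in }S. \tag{6}$$

**Proof.** See the Appendix. □

For a polytope such as $Q$ or $Q^*$, this amounts to at most $N+N^2/4$ inequalities per extreme point. The reduction to truncated exponentials is the localization idea of Lovász and Simonovits (1993), developed for sequences by Marsiglietti and Melbourne (2020). We prove the version needed here directly.

## IV. When Do the Two Strategies Agree?

### A. All but finitely many planning periods

For FV shocks we shall use the following hypothesis.

**H:** If two bonds have the same first payment date and the same maturity, then both have level coupons and equally spaced payment dates.

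It holds for arbitrary cash flows with distinct maturities. It also holds for any collection of ordinary coupon bonds, whatever their coupon rates and frequencies.

**Theorem 4.1.** There is a finite set $E$, depending only on $\mu_1,\dots,\mu_n$, with the following property. Let $m\notin E$ and $Q^*\neq\emptyset$. Let $p=1$, or let $p=2$ and assume H. Then these conditions are equivalent.

i) $Y_p\subset X_p(\lambda)$ for infinitely many $\lambda>0$.

ii) $Y_p=X_p(\lambda)$ for all sufficiently small $\lambda>0$.

iii) Every portfolio in $Y_p$ has exactly two payment dates.

For $p=1$, moreover, each $q\in Q^*$ with three or more payment dates belongs to $X_1(\lambda)$ for only finitely many $\lambda$.

**Proof.** See the Appendix, where $E$ is constructed. □

When iii) holds, the range of agreement can be computed. Hypothesis H is not needed for this.

**Proposition 4.2.** Let $p\in\{1,2\}$, $Q^*\ne\emptyset$ and $m\notin\{D_1,\dots,D_n\}$, and assume iii). Then all portfolios in $Y_p$ have the same payment dates $a<m<b$. Let $\ell$ be the affine function equal to $|t-m|^p$ at $a$ and $b$, and put

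$$\chi(t)=|t-m|^p-\ell(t),\qquad \lambda^*=\sup\{\lambda\ge0:\ \langle\mu_j,e^{-\lambda\chi}\rangle\le1\ \text{ for all }j\}.$$

Then $\lambda^*>0$, and

$$X_p(\lambda)=Y_p\ \text{ if }0<\lambda<\lambda^*,\qquad X_p(\lambda)\cap Y_p=\emptyset\ \text{ if }\lambda>\lambda^*.$$

Furthermore, $\lambda^*=\infty$ if and only if no bond pays strictly between $a$ and $b$.

**Proof.** See the Appendix. □

To recover the result of Balbás and Ibáñez, take pure discount bonds and let $m$ lie between consecutive maturities $a$ and $b$. (If $m$ is a maturity, their result is immediate.) On $Q^*$ the dispersion equals $\ell(m)+\langle\mu_q,\chi\rangle$, and $\chi>0$ at every other maturity. Hence iii) holds and $\lambda^*=\infty$ for both values of $p$.

### B. Every planning period

At the exceptional planning periods, agreement can occur for other reasons. If it is required for both kinds of shocks, there are exactly two.

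**Theorem 4.3.** Let $m$ be arbitrary and let $q\in Q^*$ with $\mu=\mu_q\ne\delta_m$. Let $Q_q$ be the set of portfolios that use only bonds held by $q$. The following conditions are equivalent.

i) For each $p\in\{1,2\}$, $q$ is maxmin in $Q_q$ for infinitely many $\lambda>0$.

ii) For both values of $p$ and all $\lambda>0$, $q$ is maxmin in $Q_q$. It also minimizes M² and Ñ over $Q_q\cap Q^*$.

iii) At least one of the following holds.

- **(A)** Every bond held by $q$ satisfies $\mu_i(t)=\big(1+c_i(t-m)\big)\mu(t)$ for some constant $c_i$.
- **(S)** $\mu$ is symmetric about $m$, and every bond held by $q$ satisfies $\mu_i(m+y)+\mu_i(m-y)=2\mu(m+y)$ for all $y$.

**Proof.** See the Appendix. □

By Lemma 3.1, such a $q$ is maxmin in all of $Q$, for both kinds of shocks and all sizes, exactly when (A) or (S) holds and the bonds it does not hold satisfy (4) at its worst factors.

Condition (A) is automatic if $q$ is a single bond or has two payment dates. For ordinary bonds there is only one further possibility.

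**Corollary 4.4.** Suppose that every bond has level coupons, and that its last payment has at least $3/2$ times the present value of each earlier one. Let $m$ be arbitrary and let $q\in Q^*$ hold at least two bonds. If, for each $p\in\{1,2\}$, $q\in X_p(\lambda)$ for infinitely many $\lambda$, then $q$ has at most three payment dates.

**Proof.** See the Appendix. □

## V. Some Examples

### A. Two coupon bonds for which the strategies agree

Take a semiannual bond maturing in 9 months and an annual bond maturing in 21 months. On the dates $(1/4,\ 3/4,\ 7/4)$ let

$$\mu_1=(0.05,\ 0.95,\ 0),\qquad \mu_2=(0,\ 0.095,\ 0.905).$$

These shares correspond to coupon and interest rates near 10%. For $m=3/2$, the only matching duration portfolio is $q=(1/6,5/6)$, and

$$\mu_1/\mu_q=(6,4,0)=1-4(t-m),\qquad \mu_2/\mu_q=(0,\tfrac25,\tfrac65)=1+\tfrac45(t-m).$$

So (A) holds, and $q$ solves all four problems for every $\lambda$. Yet no combination of these bonds is a pure discount bond. The converse asserted by Balbás and Ibáñez therefore fails as stated. The example also shows that $E$ cannot be omitted from Theorem 4.1, and that the bound in Corollary 4.4 is attained.

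### B. The role of hypothesis H

Take two bonds with

$$\mu_\pm(3+y)=\tfrac14\Big(1\pm\frac1{2y}\Big),\qquad y\in\{-2,-1,1,2\}.$$

For $m=3+d$ with $|d|<1/2$, the only matching duration portfolio has $\mu(3+y)=\frac14(1+d/y)$. Its worst FV factor is proportional to $e^{-\lambda y^2}$, because

$$\sum_y(y-d)(1+d/y)e^{-\lambda y^2}=\sum_y(y-d^2/y)e^{-\lambda y^2}=0 .$$

Both bonds have the same value under this factor. Thus a portfolio with four payment dates is FV maxmin for all $\lambda$, throughout an interval of planning periods. So H cannot be deleted when $p=2$. At $d=0$ this example satisfies (S) but not (A).

### C. Maxmin portfolios with matching duration

Theorem 4.1 concerns maxmin portfolios in $Q$. Within $Q^*$, agreement can hold with many payment dates. The next result proves, for par bonds, the pattern in Table 7 of Balbás and Ibáñez (1995). It is consistent with the evidence of Bierwag, Fooladi and Roberts (1993) in favor of holding a maturity matching bond.

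**Proposition 5.1.** Let the term structure be flat with a positive rate, and let all bonds be par bonds with coupon dates $1,2,\dots$. Suppose that one bond matures at the integer $m\ge2$, and that the longest bond has duration at least $m$. Then the matching duration combination $q$ of these two bonds minimizes Ñ in $Q^*$. It is also the only maxmin portfolio in $Q^*$ for BI shocks, for every $\lambda>0$.

**Proof.** Index the par bonds, available or not, by their maturities $r=1,\dots,L$, where $L$ is the longest available maturity. If $\rho$ is the one-period discount factor, then

$$\mu_{r+1}-\mu_r=\rho^r(\delta_{r+1}-\delta_r).$$

Hence $\langle\mu_r,(m-t)^+\rangle$ is nonincreasing in $r$ and constant for $r\ge m$. On $Q^*$ we have $\tilde N=2\langle\mu_q,(m-t)^+\rangle$, which gives the first claim.

Let $x=e^{\theta(t-m)-\lambda|t-m|}$ be the worst factor of $q$. If $|\theta|\ge\lambda$, then $x$ is monotone and nonconstant on the payment dates of $q$. Its covariance with $t$ is then nonzero, contrary to (3). So $|\theta|<\lambda$.

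The polygon through the points $(D_r,\langle\mu_r,x\rangle)$ has slopes $x(r+1)-x(r)$. These are positive for $r<m$, and negative and strictly increasing for $r\ge m$. The line through the points $r=m$ and $r=L$ therefore lies strictly above all the others. Thus $\overline V(q')\le\langle\mu_{q'},x\rangle<\overline V(q)$ for every other $q'\in Q^*$. □

## VI. Conclusions

Outside finitely many planning periods, and under H in the case of M², minimizing dispersion is a maxmin strategy over an interval of shock sizes exactly when the minimizing portfolios pay on two dates. It is maxmin for all sizes exactly when, in addition, no bond pays between those dates. At any planning period, a matching duration portfolio that is maxmin for both kinds of shocks and all sizes must have the affine or the symmetric form of Theorem 4.3, unless it pays only at $m$.

We have not classified agreement for a single kind of shock at the exceptional planning periods, nor for FV shocks alone when H fails.

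## Appendix

We use the following elementary fact several times.

**(F)** Suppose that strictly increasing functions on $\mathbb R$, each with a zero, converge pointwise to a strictly increasing function with a zero. Then their zeros converge to that zero.

### Proof of Theorem 3.2

*Necessity.* Take $\phi(t)=M\operatorname{dist}(t,[u,v])$ and let $M\to\infty$. By (F), applied to (3) as a function of $\theta$, the worst factor tends to $e_{uv}$. So (4) gives (6).

For $s\in S\cap(a,b)$, let $\psi$ be the convex piecewise affine function with its only kink at $s$, with $\psi(s)=-1$ and $\psi(a)=\psi(b)=0$. Let $\ell$ be a supporting line of $\psi$ at $m$, and take $\phi=M(\psi-\ell)$. The worst factor is proportional to

$$\exp\big(\eta_M(t-m)-M(\psi(t)+1)\big).$$

The date $m$ contributes nothing to (3), and $\psi>0$ outside $[a,b]$. So $\eta_M$ converges by (F). The displayed function then tends to a positive multiple of $\mathbf 1_{\{s\}}$, and (4) gives (5).

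*Sufficiency.* By Lemma 3.1, it is enough to write each worst factor as a nonnegative combination of the $e_{uv}$ and the $\mathbf 1_{\{s\}}$ with $a<s<b$. We do this for every balanced function $x=e^{\psi}\mathbf 1_{[u,v]}$ on $S$, where $u\le a$ and $v\ge b$ are in $S$ and $\psi$ is concave on $[u,v]$. We use induction on the size of the support.

Let $z=x/e_{uv}$ on $S\cap[u,v]$, let $c>0$ be its minimum, and put $x'=x-c\,e_{uv}$. Then $x'$ is nonnegative and balanced, and has smaller support. Now $\log z$ is concave, and $r\mapsto\log(e^r-c)$ is increasing and concave. So the support of $x'$ is a block of consecutive dates of $S$, on which $\log x'$ is concave. (This step is as in Lemma 2.11 of Marsiglietti and Melbourne.) If $x'(a)>0$ and $x'(b)>0$, the induction hypothesis applies.

Otherwise suppose $x'(a)=0$, the other case being symmetric. The support of $x'$ lies on one side of $a$, so all nonzero terms of (3) for $x'$ have the same sign. Hence there are none, and $x'(b)=0$. Thus $z(a)=z(b)=c$, and concavity gives $z\le c$ outside $(a,b)$. So $x'$ is supported in $(a,b)$, which completes the decomposition. □

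### Proof of Proposition 4.2

The set $Y_p$ is convex, so iii) forces its members to have the same two dates $a<m<b$. They then have the same distribution $\mu$. Fix $q\in Y_p$, and let $J$ be the set of bonds paying only in $\{a,b\}$. Since no $D_i$ equals $m$, $q$ holds bonds of $J$ with durations on both sides of $m$.

Let $j\notin J$. For small $\varepsilon>0$ there is a portfolio in $Q^*$ with weight $\varepsilon$ on $j$ and the rest in $J$. It is not in $Y_p$, because it pays outside $\{a,b\}$. Its dispersion is $\ell(m)+\varepsilon\langle\mu_j,\chi\rangle$, while that of $q$ is $\ell(m)$. Hence $\langle\mu_j,\chi\rangle>0$.

The function $g_j(\lambda)=\langle\mu_j,e^{-\lambda\chi}\rangle$ is therefore strictly convex, with $g_j(0)=1$ and $g_j'(0)<0$. So there is $\lambda_j\in(0,\infty]$ such that $g_j<1$ on $(0,\lambda_j)$ and $g_j>1$ on $(\lambda_j,\infty)$. As $\chi$ is negative exactly on $(a,b)$, we have $\lambda_j=\infty$ if and only if bond $j$ does not pay there. For $j\in J$, $g_j\equiv1$. Thus $\lambda^*=\min_{j\notin J}\lambda_j$, an empty minimum being $\infty$.

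The worst factor $x$ of $q$ is proportional to $e^{-\lambda\chi}$, which has the required form and is balanced. By Lemma 3.1, $q$ is maxmin for $\lambda<\lambda^*$ and is not for $\lambda>\lambda^*$.

Finally, let $0<\lambda<\lambda^*$ and $q'\in X_p(\lambda)$. Then

$$\langle\mu_{q'},x\rangle\ge\overline V(q')=\langle\mu,x\rangle.$$

So $q'$ holds only bonds of $J$, and equality holds. Hence $x$ attains the infimum (2) for $q'$, and is balanced for $q'$. Since $x(a)=x(b)$, the duration of $q'$ is $m$. Thus $\mu_{q'}=\mu$ and $q'\in Y_p$. □

### Three lemmas

Let $\mu$ be a finitely supported distribution with mass on both sides of $m$. We use the variable $y=t-m$. Let $\Sigma$ be the support of $\mu$, let $y_-$ and $y_+$ be its end points, and let $-\alpha<0<\beta$ be its nearest points to $0$ on each side. Put $f(y)=y\mu(y)$.

For $p\in\{1,2\}$ and every real $\lambda$, including negative values, let $\theta_p(\lambda)$ be the solution of

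$$\sum_y f(y)\,e^{\theta y-\lambda|y|^p}=0. \tag{7}$$

The left side has positive derivative in $\theta$, so $\theta_p$ is real analytic. Define

$$x_\lambda=e^{\theta_p(\lambda)y-\lambda|y|^p},\qquad \nu_\lambda=\frac{x_\lambda\,\mu}{\langle\mu,x_\lambda\rangle},\qquad W_p=\{h\in\mathbb R^\Sigma:\langle h,x_\lambda\rangle=0\text{ for all }\lambda\in\mathbb R\}.$$

The distribution $\nu_\lambda$ has mean zero, and $f\in W_p$.

Let $\chi_p$ be $|y|^p$ minus its chord through $-\alpha$ and $\beta$. The chord has slope

$$\sigma_p=\frac{\beta^p-\alpha^p}{\alpha+\beta}.$$

The function $\chi_p$ is convex, negative at $0$, and zero at $-\alpha$ and $\beta$. It is therefore strictly decreasing on $(-\infty,-\alpha]$ and strictly increasing on $[\beta,\infty)$.

**Lemma A.1.**

a) As $\lambda\to+\infty$, $\theta_p(\lambda)-\sigma_p\lambda$ tends to a number $\eta_0$ that does not depend on $p$.

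b) Let $p=2$ and $0\notin\Sigma$. Then $\nu_\lambda$ tends to the mean zero distribution on $\{-\alpha,\beta\}$ as $\lambda\to+\infty$, and to the one on $\{y_-,y_+\}$ as $\lambda\to-\infty$.

c) In case b), if $\nu_\lambda(u)$ is constant in $\lambda$ for some $u\in\Sigma$, then $|\Sigma|=2$.

**Proof.** The number $\theta_p-\sigma_p\lambda$ is the zero of $\eta\mapsto\langle f,e^{\eta y-\lambda\chi_p}\rangle$. Since $f(0)=0$, this function tends to $f(-\alpha)e^{-\eta\alpha}+f(\beta)e^{\eta\beta}$. So (F) gives a) and the first limit in b).

For the second limit, repeat the argument with $(y-y_-)(y-y_+)$ in place of $\chi_2$. This function vanishes at $y_\pm$ and is negative on the rest of $\Sigma$.

In c), the point $u$ has positive mass in both limits, so it belongs to both pairs. By symmetry we may take $u=\beta=y_+$. Equating its two limit masses gives $\alpha/(\alpha+\beta)=|y_-|/(|y_-|+\beta)$, so $y_-=-\alpha$. □

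**Lemma A.2.** Let $q$ be two-sided and $\mu=\mu_q$. Suppose that $q$ is maxmin in $Q_q$ for $\phi=\lambda|t-m|^p$ and infinitely many $\lambda>0$. Then $\mu_i-\mu\in W_p$ for every bond held by $q$.

**Proof.** The numbers $\langle\mu_i-\mu,x_\lambda\rangle$ have weighted average zero. At each of the given $\lambda$ they are nonpositive by Lemma 3.1, so they all vanish.

We use a theorem of Khovanskii (1991): the real solution set of a finite system of equations of the form $\sum_l c_l\,e^{u_l\theta+v_l\lambda}=0$, with finite sums and real $c_l,u_l,v_l$, has finitely many connected components.

Apply it to (7) together with $\langle\mu_i-\mu,e^{\theta y-\lambda|y|^p}\rangle=0$, and project on the $\lambda$ axis. The zero set of $\lambda\mapsto\langle\mu_i-\mu,x_\lambda\rangle$ thus has finitely many components. Being infinite, it contains an interval. By analyticity it is all of $\mathbb R$. □

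**Lemma A.3.** Let $0\ne h\in W_p$. The support of $h$ omits $0$ and meets both sides of it. Its nearest points $-\alpha_h<0<\beta_h$ satisfy

$$h(-\alpha_h)e^{-\eta_0\alpha_h}+h(\beta_h)e^{\eta_0\beta_h}=0, \tag{8}$$

$$\alpha_h/\beta_h=\alpha/\beta\ \text{ if }p=1,\qquad \beta_h-\alpha_h=\beta-\alpha\ \text{ if }p=2. \tag{9}$$

**Proof.** Let $\kappa$ be the minimum of $\chi_p$ on the support of $h$. For all $\lambda$,

$$\sum_y h(y)\exp\big((\theta_p(\lambda)-\sigma_p\lambda)y-\lambda(\chi_p(y)-\kappa)\big)=0.$$

Letting $\lambda\to+\infty$ shows that the sum of $h(y)e^{\eta_0y}$ over the minimizers is zero. There are thus at least two minimizers.

The function $\chi_p$ is nonnegative on $\Sigma\setminus\{0\}$ and negative at $0$, so $0$ is not in the support of $h$. By strict monotonicity on each side, the minimizers are exactly $-\alpha_h$ and $\beta_h$. This gives (8). The equality $\chi_p(-\alpha_h)=\chi_p(\beta_h)$ reads $(\beta_h^p-\alpha_h^p)/(\alpha_h+\beta_h)=\sigma_p$, which is (9). □

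### Proof of Theorem 4.1

Let $E$ be the union of the following five sets.

- $E_0=S\cup\{D_1,\dots,D_n\}$.

- $E_1$ consists of the solutions $m$ of $(m-a)(b'-b)=(b-m)(a-a')$, for $a'<a<b<b'$ in $S$. Each quadruple gives one value.

- $E_2$ consists of the solutions $m$ of $(m-a)(b-m)=(m-a')(b'-m)$, for distinct pairs $\{a,b\}$ and $\{a',b'\}$ in $S$. Each choice gives at most one value.

- $E_3$ consists of the $m$ for which two bonds $i\ne j$ have the form (A) with respect to some distribution $\mu$ with at least three dates.

  Each pair of bonds gives at most one value. Indeed, $c_i\ne c_j$, so $\mu$ lies on the line through $\mu_i$ and $\mu_j$. A second solution $(m',\mu')$ therefore has $\mu'=(1+c(t-m))\mu$ for some $c$. The difference $\mu_i-\mu_j$ is a nonzero multiple of both $(t-m)\mu$ and $(t-m')\mu'$. So $t-m=\kappa(t-m')(1+c(t-m))$ at three points, with $\kappa\neq0$. This is then a polynomial identity, which forces $c=0$ and $m'=m$.

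- $E_4$ is defined as follows. A *branch* of the pair $i\ne j$ is a real analytic function $s:\mathbb R\to\mathbb R$ such that
$$\langle\mu_i-\mu_j,\ e^{s(\lambda)t-\lambda t^2}\rangle=0\quad\text{for all }\lambda.$$
  A nonzero exponential sum with at most $N$ terms has fewer than $N$ real zeros, whereas $N$ distinct analytic functions take distinct values at some $\lambda$. So each pair has fewer than $N$ branches.

  Given a branch, let $\nu^i_\lambda$ be the distribution proportional to $\mu_i\,e^{s(\lambda)t-\lambda t^2}$, and let $d_i(\lambda)$ be its mean. Define $\nu^j_\lambda$ and $d_j(\lambda)$ likewise. If $d_i$ and $d_j$ are not both constant, at most one $w\in(0,1)$ makes $wd_i+(1-w)d_j$ constant. When there is one, put that constant in $E_4$.

Thus $E$ is finite. Let $m\notin E$. Proposition 4.2 gives iii) ⇒ ii), and ii) ⇒ i) is clear. It remains to prove i) ⇒ iii). Since $m\notin E_0$, every $q\in Q^*$ is two-sided, holds at least two bonds, and does not pay at $m$.

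**The case $p=1$.** Let $q\in Q^*$ belong to $X_1(\lambda)$ for infinitely many $\lambda$, and put $\mu=\mu_q$.

Suppose that $W_1\ne\mathbb Rf$. Subtracting a multiple of $f$ from an element outside $\mathbb Rf$ gives a nonzero $h\in W_1$ with $h(\beta)=0$. By (9), $(\alpha_h,\beta_h)=\rho(\alpha,\beta)$ with $\rho>1$. The dates $m-\alpha_h<m-\alpha<m+\beta<m+\beta_h$ then place $m$ in $E_1$, a contradiction.

So $W_1=\mathbb Rf$, and Lemma A.2 gives (A). As $m\notin E_3$, $q$ has two payment dates. This proves i) ⇒ iii) and the last assertion of the theorem.

**The case $p=2$.** Assume i) and H. We shall show that every extreme point of the polytope $Y_2$ has two payment dates. This suffices: a matching duration portfolio with dates $a,b$ has $M^2=(m-a)(b-m)$, and $m\notin E_2$, so all the extreme points then have the same two dates.

An extreme point $q$ of $Y_2$ is a vertex of $Q^*$, which is defined by two equations and nonnegativity. So $q$ holds exactly two bonds, and $\mu=\mu_q=w\mu_i+(1-w)\mu_j$ with $0<w<1$. We now regard $x_\lambda$ and $\nu_\lambda$ as functions of $t$. By Lemma A.2,

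$$\langle\mu_i,x_\lambda\rangle=\langle\mu_j,x_\lambda\rangle=\langle\mu,x_\lambda\rangle\quad\text{for all }\lambda\in\mathbb R. \tag{10}$$

Hence $s(\lambda)=\theta_2(\lambda)+2m\lambda$ is a branch, and $\nu_\lambda=w\nu^i_\lambda+(1-w)\nu^j_\lambda$. Taking means gives $wd_i+(1-w)d_j\equiv m$. Since $m\notin E_4$, both $d_i$ and $d_j$ are constant.

It is enough to find a payment date $u$ of $q$ such that

$$x_\lambda(u)=\langle\mu,x_\lambda\rangle\quad\text{for all }\lambda. \tag{11}$$

Indeed, then $\nu_\lambda(u)\equiv\mu(u)$, and Lemma A.1 c) applies. If one of the two bonds is a pure discount bond, (10) gives (11). Assume from now on that both have at least two payments.

*The bonds have the same first and last dates.* The constant $d_i$ lies strictly between the first and last payment dates of $q$. As $\lambda\to-\infty$, the distribution $\nu^i_\lambda\le\nu_\lambda/w$ concentrates on those two dates, by Lemma A.1 b). So bond $i$ pays on both, and so does bond $j$. By H, both have level coupons and equally spaced dates.

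*The bonds have the same spacing.* Put $a=m-\alpha$ and $b=m+\beta$. As $\lambda\to+\infty$, $\nu^i_\lambda$ concentrates on $\{a,b\}$, so bond $i$ pays on at least one of these dates. Suppose that it pays on only one, say $v$. Then $d_i\equiv v$, and $v$ is neither its first nor its last date.

The identity $d_i\equiv v$ says that $s(\lambda)-2v\lambda$ solves (7) for the distribution $\mu_i$ with planning period $v$. The two payment dates of bond $i$ adjacent to $v$ are equidistant from $v$, so Lemma A.1 a) gives $s(\lambda)/\lambda\to2v$. The same lemma applied to $\mu$ gives

$$s(\lambda)/\lambda\to2m+\beta-\alpha=a+b\ne2v,$$

a contradiction. So bond $i$, and likewise bond $j$, pays at both $a$ and $b$. These are consecutive dates of $q$, so both bonds have spacing $b-a$.

The two bonds therefore have the same payment dates. Let $u$ be their maturity. Since the coupons are level, there is a distribution $\pi$ on the earlier dates such that

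$$\mu_i=\gamma_i\pi+(1-\gamma_i)\delta_u,\qquad \mu_j=\gamma_j\pi+(1-\gamma_j)\delta_u,\qquad\gamma_i\ne\gamma_j.$$

Now (10) gives $\langle\pi,x_\lambda\rangle=x_\lambda(u)$, and (11) follows. □

### Proof of Theorem 4.3

The implication ii) ⇒ i) is clear.

**iii) ⇒ ii).** Under (A), equation (3) gives $\langle\mu_i,x\rangle=\langle\mu,x\rangle$ for each worst factor $x$ and each bond held. So $q$ is maxmin in $Q_q$ by Lemma 3.1. Every portfolio in $Q_q$ has a distribution $(1+c(t-m))\mu$, whose mean is $m$ only if $c=0$. So all portfolios in $Q_q\cap Q^*$ have the same dispersion.

Under (S), the worst factor is $e^{-\lambda|y|^p}$. Each $\mu_i-\mu$ is odd in $y$, so it is orthogonal to this factor and to $|y|^p$. Both conclusions follow.

**i) ⇒ iii).** By Lemma A.2, each $\mu_i-\mu$ with $i$ held belongs to $W=W_1\cap W_2$. If $W=\mathbb Rf$, then (A) holds.

Otherwise there is a nonzero $h\in W$ with $h(\beta)=0$, so that $\beta_h>\beta$. Both relations in (9) apply to $h$. The first gives $(\alpha_h,\beta_h)=\rho(\alpha,\beta)$ with $\rho>1$, and the second then gives $\alpha=\beta$. Consequently $\sigma_1=\sigma_2=0$, and $\alpha_g=\beta_g$ for every nonzero $g\in W$. By Lemma A.1 a),

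$$\varepsilon_p(\lambda):=\theta_p(\lambda)-\eta_0\to0\quad\text{as }\lambda\to+\infty.$$

Take any nonzero $g\in W$, extended by zero outside $\Sigma$. Let $g^+$ and $g^-$ be the even and odd parts of $g(y)e^{\eta_0y}$. Both vanish on $[0,\beta_g)$, and (8) gives $g^+(\beta_g)=0\ne g^-(\beta_g)$. The identity $\langle g,x_\lambda\rangle=0$ becomes

$$\sum_{y>0}e^{-\lambda y^p}g^-(y)\sinh(\varepsilon_py)=-\sum_{y>0}e^{-\lambda y^p}g^+(y)\cosh(\varepsilon_py).$$

As $\lambda\to+\infty$, the left side equals $\varepsilon_p\,\beta_g\,g^-(\beta_g)\,e^{-\lambda\beta_g^p}(1+o(1))$. There are two possibilities.

- If $g^+=0$, then $\varepsilon_p(\lambda)=0$ for all large $\lambda$.
- If $g^+\neq0$, let $\tau_g>\beta_g$ be the first positive point of its support. Then $\varepsilon_p(\lambda)\sim C_g\exp\big(-\lambda(\tau_g^p-\beta_g^p)\big)$ with $C_g\ne0$.

Since $\varepsilon_p$ does not depend on $g$, the same possibility occurs for all nonzero $g\in W$. Suppose it is the second. Comparing $f$ and $h$, for $p=1$ and for $p=2$, gives

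$$\tau_f-\beta=\tau_h-\beta_h>0,\qquad \tau_f^2-\beta^2=\tau_h^2-\beta_h^2 .$$

Dividing the second equality by the first gives $\tau_f+\beta=\tau_h+\beta_h$. Hence $\beta=\beta_h$, a contradiction.

So $g(y)e^{\eta_0y}$ is odd for every $g\in W$. Taking $g=f$ shows that $\eta_0$ solves (7) for all $\lambda$. At $\lambda=0$ the solution is $0$, because $q\in Q^*$. Thus $\eta_0=0$. It follows that $f$ is odd, so $\mu$ is symmetric, and that each $\mu_i-\mu$ is odd. This is (S). □

### Proof of Corollary 4.4

Since $q$ holds two distinct bonds, $\mu_q\ne\delta_m$, and Theorem 4.3 applies. Suppose that $q$ has payment dates $t_1<\dots<t_r$ with $r\ge4$.

*Case (A).* The $c_i$ are distinct and $\sum q_ic_i=0$, so there are held bonds with $c_i<0<c_j$. The affine factors are nonnegative on the dates of $q$. Hence bond $i$ pays at $t_1,\dots,t_{r-1}$, bond $j$ pays at $t_2,\dots,t_r$, and $\mu_i/\mu_j$ strictly decreases from $t_2$ to $t_3$.

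But $\mu_i/\mu_j$ is a constant multiple of the ratio of the nominal payments. Bond $j$ pays the same coupon at $t_2$ and $t_3$, and bond $i$ pays at least as much at $t_3$ as at $t_2$. This is a contradiction.

*Case (S).* For $y\ge0$, the mass $\omega(y)$ that a held bond gives to the set $\{m-y,m+y\}$ is the same for all held bonds. Write $t_1=m-z$ and $t_r=m+z$.

Some held bond $i$ matures at $m+z$. Each of its earlier payments has mass at most $\frac23\omega(z)$, so

$$\omega(y)\le\tfrac43\,\omega(z)\quad\text{for }y<z. \tag{12}$$

Also $\mu_i(m+z)>\mu_i(m-z)$. Since $\mu$ is symmetric, some held bond $j$ satisfies the opposite strict inequality. It cannot mature at $m+z$, so $\mu_j(m-z)=\omega(z)$. It cannot mature at $m-z$ either, since then $\omega(z)=1$ and $r=2$. Hence it matures at a distance $y<z$ from $m$, and $\omega(y)\ge\frac32\omega(z)$. This contradicts (12). □
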